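\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\CPI}{\textsf{BPMN+CPI}}
\newcommand{\EI}{\mathbb{EI}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\enc}[1]{\langle #1\rangle}
\newcommand{\kw}[1]{\mathsf{#1}}

\title{Two Concurrent Loops Make Synthesis\\ for Expected Impacts Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\CPI\ describes business processes whose tasks consume several resources and whose gateways are resolved by a controller or by chance. Chini, Sala, Simonetti and Zare studied whether a deterministic strategy can keep the expected consumption within a given vector. They placed this problem in PSPACE for acyclic processes and left the exact treatment of loops open. We show that no exact algorithm exists. We construct one fixed block-structured process, with a fixed but large number of impacts, for which the rational bounds that can be met form a $\Pi^0_1$-complete set. It has only two loops, which run in parallel and repeat with probability $1/2$. The problem remains undecidable for finite-memory strategies, and even for strategies given by a finite unraveling. Both loops are noisy: every pass through the loop body meets a probabilistic gateway. For noisy loops, concurrency is the only obstacle. If all loops of a block-structured process are noisy and no two lie in parallel branches, then the attainable vectors form a computable finite union of polytopes, and the problem is decidable.
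\end{abstract}

\section{Introduction}\label{sec:intro}

A business process that is executed many times is naturally judged by its average use of money, energy and labor. Chini, Sala, Simonetti and Zare~\cite{CSSZ} formalized this view in \CPI, an extension of the Business Process Model and Notation with choices, probabilities and impacts. Every task has a duration and a nonnegative impact vector. Some exclusive gateways belong to a controller and the others to \emph{nature}, which follows known probabilities. The question is whether the controller has a deterministic strategy whose expected impact is at most a given vector.

For acyclic processes this question is NP-hard and in PSPACE~\cite{CSSZ}. Real processes also contain loops, for instance when a failed inspection sends a part back for rework. In~\cite{CSSZ}, loops are governed by nature and are unraveled up to a depth chosen by the user. The first item of future work in that paper is to handle them without approximation.

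We prove that this cannot be done in general. The problem is $\Pi^0_1$-complete for one fixed block-structured process with two parallel loops, the bound being the only input (Theorem~\ref{thm:main}). It is undecidable for every class of deterministic strategies that contains those given by finite unravelings, and the unraveling depth that such strategies need has no computable bound. We also locate the cause. Call a loop \emph{noisy} if every execution of its body meets a nature gateway, as is the case for our two loops. If all loops are noisy and no two are concurrent, then the problem is decidable, whatever the nesting depth and the number of impacts (Theorem~\ref{thm:dec}).

Block structure is a serious obstacle to a lower bound. A loop has no variables, the controller cannot leave it, and all outcomes of a random event in its body return to the same gateway. Randomness therefore accumulates, and the controller can use it to blend any behaviors of the body. This is why Theorem~\ref{thm:dec} holds. Our reduction overcomes the obstacle by means of time and concurrency. It has three steps.

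\begin{enumerate}
\item \emph{Sums of discounted automata.} We encode a counter machine in the requirement that the values of runs of several independent automata add up to a rational target. Counters are stored as powers of $3$ in the discounts. A lower bound for linear forms in logarithms prevents the runs from passing errors on to the future.

\item \emph{Two interlocking loops.} We run two loops half a period apart. Each iteration ends with a choice that must be taken with a prescribed probability. The coin needed for this is flipped only if the other loop performs the next step of the simulation on one particular history. Every step thus forces the next, and blending becomes impossible.

\item \emph{Equations as bounds.} The expected number of iterations does not depend on the strategy. This lets us express linear equations as upper bounds on nonnegative impacts.
\end{enumerate}

Section~\ref{sec:related} reviews related work. Section~\ref{sec:model} gives an example and the definitions. Section~\ref{sec:undec} proves undecidability, Section~\ref{sec:dec} treats processes without concurrent loops, and Section~\ref{sec:conclusion} lists what remains open.

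\section{Related work}\label{sec:related}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\textbf{Model} & \textbf{Strategies} & \textbf{Meeting several bounds}\\ \hline
MDPs & randomized & linear programming \cite{CMH,EKVY}\\
MDPs & deterministic, memoryless & NP-complete \cite{CMH,DKQR}\\
Two-player stochastic games & deterministic & undecidable \cite{CFKSW}\\
Acyclic \CPI & deterministic & NP-hard, in PSPACE \cite{CSSZ}\\ \hline
Two concurrent noisy loops & deterministic & $\Pi^0_1$-complete (Theorem~\ref{thm:main})\\
Noisy loops, none concurrent & deterministic & decidable (Theorem~\ref{thm:dec})\\ \hline
\end{tabular}
\caption{Earlier results, and the results of this paper on block-structured \CPI.}
\label{tab:comparison}
\end{table}

A process unfolds into a finite Markov decision process (MDP) with several cost functions. For randomized strategies, multi-objective questions about MDPs reduce to linear programming~\cite{CMH,EKVY}. For deterministic strategies with a prescribed amount of memory they reduce to mixed integer programming~\cite{DKQR}. Without a memory bound they are at least as hard as the target discounted-sum problem~\cite{CFW,BHO}, which is still open~\cite{BGRRV}. Table~\ref{tab:comparison} places our results among these.

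Undecidability is known in neighboring settings. Chen et al.~\cite{CFKSW} proved it for deterministic strategies in multi-objective stochastic games, where the controller faces an adversary as well as chance. Boker and Hefetz~\cite{BH} proved it for containment of nondeterministic discounted-sum automata with several discount factors. Hieronymi and Schulz~\cite{HS} exploited the interplay of the powers of two independent bases to obtain undecidable first-order theories. All three problems involve a universal quantifier, whereas ours asks only for the existence of one strategy. Note also that a lower bound for general MDPs would not carry over to block-structured processes. An MDP can discard one outcome of a random move and remember the other in its state, and a loop governed by nature can do neither.

On the positive side, deterministic policies attain all performance vectors in atomless discounted MDPs~\cite{FP}. Nikodem and P\'ales~\cite{NP} showed that a sum of sufficiently many copies of a homogeneous self-similar set is convex; see also Feng and Wu~\cite{FW}. The budget argument in Section~\ref{sec:dec} adapts the idea behind that result. The digit construction in Lemma~\ref{lem:complete} is the usual one for rational bases~\cite{AFS}, and the flow equations in Section~\ref{subsec:loops} are the usual ones for discounted MDPs.

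\section{\CPI\ with Loops}\label{sec:model}

\subsection{Motivating Example}\label{subsec:example}

A metal piece is polished either by machine, with impact $(1,0)$, or by hand, with impact $(0,1)$. After each attempt, nature asks for another one with probability $\lambda$. The two expected impacts always add up to $1/(1-\lambda)$. Hence the bound $(t,\frac1{1-\lambda}-t)$ can be met exactly when $t=\sum_{n\ge0}d_n\lambda^n$ for some digits $d_n\in\{0,1\}$. This is the target discounted-sum problem~\cite{BHO}. For $\lambda=2/5$ the feasible values of $t$ form a Cantor set.

Now let every attempt begin with a free test that has two equally likely results. The controller may base its choice on all results so far. In attempt $n\geq0$ it can then use the machine with any conditional probability that is a multiple of $2^{-n-1}$. For $\lambda=2/5$ the later attempts cover the gaps between these multiples, and every $t\in[0,5/3]$ becomes feasible. Here a little noise removes the difficulty. We will see that it can fail to do so when a second workstation runs its own loop in parallel.

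\subsection{Problem Formulation}\label{subsec:problem}

\begin{definition}
A \emph{(block-structured) process} with $k$ impacts is a term of the grammar
\[
B\ ::=\ a\ \mid\ B\,;B\ \mid\ B\parallel B\ \mid\ B\oplus B\ \mid\ B\oplus_p B\ \mid\ \kw{loop}_p(B).
\]
Here $a$ is a task with a duration in $\bbN^+$ and an impact in $\bbN^k$, and $p\in(0,1)$ is rational.
\end{definition}

The operators $;$ and $\parallel$ are sequential and parallel composition. In $B\oplus B'$ the controller selects a branch, and we call the left one the \emph{default}. In $B\oplus_pB'$ nature selects $B$ with probability $p$. The block $\kw{loop}_p(B)$ executes its body $B$, after which a nature gateway repeats it with probability $p$.

As in~\cite{CSSZ}, time is discrete and everything starts as soon as it is enabled. A task lasts for its duration, and a choice or nature gateway takes one time unit. A translation into Petri nets may add other constant delays. These do not affect our proofs: Section~\ref{sec:undec} pads all paths to prescribed lengths, and Section~\ref{sec:dec} only needs that finitely many things can happen in bounded time.

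A \emph{history} $h$ records an execution up to some time. Let $p(h)$ be the product of the probabilities of its nature outcomes and $I(h)$ the total impact of its completed tasks.

\begin{definition}
A \emph{strategy} $S$ maps each history to outcomes for the choice gateways that fire next. Let $Games(S)$ be the set of complete executions that follow $S$. The strategy is \emph{winning} for $\EI\in\bbQ_{\ge0}^k$ if
\[
\sum_{c\in Games(S)}p(c)\,I(c)\ \le\ \EI
\]
in every component. It is \emph{finite} if it takes the default at all but finitely many histories.
\end{definition}

A finite strategy is a table for a finite unraveling of the loops, completed by default choices. In particular it needs only finite memory. Under any strategy, the expected number of executions of a task is at most the product of $1/(1-p)$ over the loops that enclose it. So the process ends almost surely and its expected impact is finite.

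\begin{definition}
A loop is \emph{noisy} if every complete execution of its body passes through a nature gateway. Two loops are \emph{concurrent} if they lie in different branches of a parallel block.
\end{definition}

\begin{problem}\label{prob:main}
Given a process and a bound $\EI$, is some strategy winning for $\EI$?
\end{problem}

Bounds are natural numbers in~\cite{CSSZ}. That format is obtained by multiplying the bound and all impacts by a common denominator.

\section{Undecidability}\label{sec:undec}

We begin with the upper bound.

\begin{lemma}\label{lem:upper}
Problem~\ref{prob:main} is in $\Pi^0_1$.
\end{lemma}
\begin{proof}
Impacts are nonnegative. So $S$ wins if and only if, for every $t$, the expected impact of the tasks completed by time $t$ is at most $\EI$. There are finitely many histories up to time $t$, and hence finitely many strategies restricted to them. By K\"onig's lemma, a winning strategy exists if and only if for every $t$ one of these restrictions respects $\EI$. For each $t$ this is decidable.
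\end{proof}

For the lower bound, fix a deterministic counter machine $\cM$~\cite{Minsky}. A transition increments a counter, decrements a positive counter, finds a counter equal to zero, or changes no counter. The input $n$ is placed in the first counter, and the others start at zero. The state $\kw{accept}$ loops forever without changing the counters, and the state $\kw{reject}$ is the only one in which the machine stops. We let $\cM$ simulate the $n$-th program on input $n$, accepting if the output is $0$ and rejecting on any other output. Then the set of rejected inputs is $\Sigma^0_1$-complete, and no decidable set separates it from the set of accepted inputs~\cite{Rogers}.

\subsection{From Counter Machines to Discounted Automata}\label{subsec:automata}

\begin{definition}
A \emph{discounted automaton} of dimension $d$ is a finite directed multigraph with an initial state, in which each edge $e$ has a discount $\lambda_e\in\{\frac13,\frac12,\frac34\}$ and a label $c_e\in\bbQ^d$. A \emph{run} is a finite or infinite path $e_0e_1\cdots$ from the initial state. The \emph{weight} of its edge number $s$ is $\lambda_{e_0}\cdots\lambda_{e_{s-1}}$. The \emph{value} of the run is the sum, over its edges, of weight times label.
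\end{definition}

We say that an edge \emph{writes} the entries of its label; entries that we do not mention are zero. We will build fixed automata $\cA_1,\dots,\cA_r$ and computable targets $t_n\in\bbQ^d$. A \emph{solution for $n$} consists of one run of each automaton, such that the values add up to $t_n$. A solution will exist if and only if $\cM$ does not reject $n$.

\paragraph{Arithmetic.}
We use the following case of Baker's theorem.

\begin{fact}[\cite{BW}]\label{fact:baker}
There is an integer $\mu\ge1$ such that $|2^u3^a-1|\ge(2|a|)^{-\mu}$ for all integers $u$ and $a\neq0$.
\end{fact}

Indeed, \cite{BW} gives $|u\log2+a\log3|\ge\max(|u|,|a|,3)^{-C}$ for an absolute constant $C$, and only $|u|\le2|a|+1$ needs to be considered. For $a\in\bbN$, let $\enc a$ be the unique number of the form $2^u3^a$ in $[1,2)$. The map $a\mapsto\enc a$ is injective.

\begin{lemma}\label{lem:dense}
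Every interval of length $\ell>0$ in $[1,2]$ contains $\enc q$ for some $q\le(8/\ell)^{\mu+1}$.
\end{lemma}
\begin{proof}
Let $\alpha=\log_23$. By Dirichlet's theorem there is $1\le a\le4/\ell$ such that the distance $\beta$ from $a\alpha$ to $\bbZ$ is at most $\ell/4$. Since $|2^x-1|\le|x|$ on $[-1,1]$, Fact~\ref{fact:baker} gives $\beta\ge(\ell/8)^\mu$. The points $ia\alpha \bmod 1$, for $0\le i\le1/\beta$, go around the circle in steps of length $\beta$. The image of our interval under $\log_2$ is longer than $\ell/2$, so its interior contains one of them. Take $q=ia$.
\end{proof}

Put $\nu=2(\mu+1)$, $\gamma=2^{1/(2\nu)}$, $m=10\mu\nu$ and $K=2\cdot10^\mu$, so that $\gamma^m=32^\mu\ge K$. For the input $n$, let $\hT_j=2^j(n+n_0)$, where $n_0\ge24$ is a large constant. Let $q_j$ be the least natural number such that
\[
\delta_j:=\enc{q_j}-1\ \in\ \bigl[\hT_j^{-1/\nu},\ \gamma\,\hT_j^{-1/\nu}\bigr].
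\]
Lemma~\ref{lem:dense} gives $q_j=O(\hT_j^{1/2})$. Moreover $\delta_{j+1}\le\delta_j/\gamma$ and $\delta_j^m=\Theta(\hT_j^{-10\mu})$. We can therefore fix $n_0$ so that, for all $n$ and $j$,
\begin{equation}\label{eq:schedule}
\begin{gathered}
n+j\le\hT_j,\qquad mq_j\le\hT_j,\qquad(1+\delta_j)^m\le\tfrac32,\\
2^{m+3-\hT_j}\le\delta_j^m\le(6\hT_j)^{-\mu},\qquad K\delta_{j+1}^m\le\delta_j^m .
\end{gathered}
\end{equation}

\paragraph{The idea.}
One automaton is the \emph{master} and the others are \emph{carriers}. A carrier stores a number $a$ as a factor $3^a$ of its weight. It reports this weight in a coordinate whose target is zero. The master has to cancel the report, and in doing so it reads its binary digits. The danger is that the master cancels only the leading digits and leaves the rest to later reports. Timer carriers will force the intervals between readings to grow, and pacers will keep them from growing too fast. Between these two limits, Fact~\ref{fact:baker} makes every reading exact.

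\paragraph{The carriers.}
There are three \emph{banks} $b=0,1,2$. Each has one carrier per counter of $\cM$, $m$ \emph{timer} carriers and one \emph{pacer}. A carrier goes through rounds $j=0,1,\dots$, each made of any number of \emph{inner} edges followed by one \emph{report} edge. A run may also end, or stay forever, inside a round.

In bank $b$, the rounds $j<b$ are of type \emph{back}. A round $j\ge b$ is of type \emph{out}, \emph{rest} or \emph{back} when $j-b\equiv0,1$ or $2 \pmod 3$, respectively. Each inner edge has a discount chosen from the following sets:
\[
\text{out: }\{\tfrac12,\tfrac34\},\qquad\text{rest: }\{\tfrac12\},\qquad\text{back: }\{\tfrac12,\tfrac13\}.
\]
The report of carrier $i$ in round $j$ has discount $\frac12$ and writes $1$ in the coordinate $(i,j\bmod5)$. Let $w_{i,j}$ be its weight, or $0$ if this report does not occur. Then $w_{i,j+1}\le w_{i,j}/2$.

Each pacer also has its own \emph{pace coordinate}. It writes $0$ there on the inner edges of rest rounds. On every other edge it may write any integer in $[-11,11]$.

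\paragraph{The master.}
All edges of the master have discount $\frac12$. It declares some of them to be \emph{events}; event $j$ is edge number $T_j$, with $T_0<T_1<\cdots$. At event $j$ it starts a \emph{reading} of every carrier $i$. On the edges $t=T_j,\dots,T_{j+2}$ it writes $-d_t$ in the coordinate $(i,j\bmod5)$, for digits $d_t\in\{0,1\}$ of its choice with $d_{T_j}=1$. If event $j+2$ does not occur, the reading lasts as long as the run. Put
\[
v_{i,j}=\sum_td_t2^{-t},\qquad x_{i,j}=2^{T_j}v_{i,j}\in[1,2],\qquad\varepsilon_j=2^{T_j-T_{j+1}},
\]
and $v_{i,j}=0$ if event $j$ does not occur. We call $x_{i,j}$ the number read.

At event $j$, a bank is \emph{new}, \emph{old} or \emph{home} if its round $j$ is out, rest or back, respectively. If the numbers read for the timer carriers of a bank are $x_1,\dots,x_m$, its \emph{timer value} is
\[
\sum_{l=0}^m(-1)^{m-l}\binom ml x_l,\qquad\text{where }x_0=1 .
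\]
Let $\tau_j$ be the timer value of the new bank and, for $j\ge1$, let $\tau'_j$ be that of the old bank. Let $\sigma_0$ be the initial state of $\cM$. At each event $j\ge1$ the master guesses a transition of $\cM$ from $\sigma_{j-1}$ to some state $\sigma_j$. Event $j+2$ is permitted only if the readings of event $j$ pass the following tests.
\begin{itemize}
\item[(T1)] All numbers read for a home bank equal $1$.
\item[(T2)] All numbers read for timer carriers are at most $\frac32$, and $2^{m+3}\varepsilon_j\le\tau_j\le1$. If $j\ge1$, then $K\tau_j\le\tau'_j$.
\item[(T3)] For $j\geq1$ and each counter, let $x'$ and $x$ be the numbers read for it in the old and the new bank. If the guessed transition increments it, then $x\in\{\frac32x',\frac34x'\}$. If the transition decrements it, then $x'\in\{\frac32x,\frac34x\}$. If the transition finds it zero, then $x=x'=1$. Otherwise $x=x'$.
\end{itemize}
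These tests are Boolean combinations of linear inequalities between binary numerals of equal length that are produced synchronously. (The numerals for $1$ and $\varepsilon_j$ have a single nonzero digit, at $T_j$ and at $T_{j+1}$.) A finite automaton can check them~\cite{BHMV}. At most three events have readings in progress at any edge, so the master needs only finitely many states.

Two features complete the master. First, if $\sigma_j=\kw{accept}$, then from event $j+4$ on it is \emph{released}: it may write any element of $\frac15\bbZ\cap[-2,2]$ in each pace coordinate. Second, it has private \emph{input coordinates}. In one of them it writes $1$ at event $0$. In the others it copies the digits of the readings of event $0$ for the counter and timer carriers of bank $0$.

\paragraph{The target.}
The vector $t_n$ is $0$ in the report coordinates and $\frac15$ in the pace coordinates. Its input coordinates prescribe that $T_0=\hT_0$ and that the numbers read at event $0$ in bank $0$ are $\enc n,1,\dots,1$ for the counters and $(1+\delta_0)^l$ for the $l$-th timer carrier. Thus $t_n$ is computable and its entries lie in $[0,1]$. By~\eqref{eq:schedule}, every solution has $\tau_0=\delta_0^m\le(6T_0)^{-\mu}$.

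\begin{lemma}\label{lem:complete}
If $\cM$ does not reject $n$, there is a solution for $n$. If $\cM$ accepts $n$, there is one in which all runs are finite.
\end{lemma}
\begin{proof}
The computation of $\cM$ on $n$ is infinite. Let $T_j=\hT_j$. Give each carrier a \emph{load} $a$ for each of its out rounds $j$. It is the value of the counter after $j$ steps for a counter carrier, $lq_j$ for the $l$-th timer carrier, and $T_j$ for the pacer. By~\eqref{eq:schedule}, $a\le T_j$. The carrier takes $a$ edges of discount $\frac34$ in round $j$ and $a$ edges of discount $\frac13$ in round $j+2$. It takes as many edges of discount $\frac12$ as are needed to obtain
\[
w_{i,j}=2^{-T_j}\enc a,\qquad w_{i,j+1}=2^{-T_{j+1}}\enc a,\qquad w_{i,j+2}=2^{-T_{j+2}} .
\]
The required numbers of such edges are nonnegative, because $T_j\ge24$ implies
\[
2^{-T_j/2-1}(3/4)^{T_j}\ge2^{1-T_j}\qquad\text{and}\qquad2^{-2T_j-1}3^{-T_j}\ge2^{-4T_j}.
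\]
In its initial back rounds a carrier uses only the discount $\frac12$ and reports $2^{-T_j}$.

The number $\enc a$ has at most $2T_j$ binary digits after the point. So the master can read every report exactly, which settles the report and input coordinates. Tests (T1) and (T3) hold by construction. Since $\enc{lq_j}=(1+\delta_j)^l$, we have $\tau_j=\tau'_{j+1}=\delta_j^m$, and (T2) follows from~\eqref{eq:schedule}.

Consider now a pacer $i$. Let $z$ be $\frac15$ minus its contribution so far to its pace coordinate, and let $w$ be the weight of its next edge. Initially $|z|\le2w$. Writing the integer nearest to $z/w$ preserves this inequality, since discounts are at least $\frac13$. The pacer follows this rule, except on the inner edges of rest rounds and at the end of out rounds, where it prepares for the rest as follows.

In out round $j$ it takes its $a=T_j$ edges of discount $\frac34$ last. These edges and the report have weights $w(3/4)^s$, for $0\le s\le a$. Choose $y\in4^{-a}\bbZ$ with $|y|\le2$ and $|y-z/w|\le4^{-a}$. For $s=a,a-1,\dots,1$ choose $d_s\in\{0,1,2,3\}$ such that
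\[
y-\sum_{l=s}^ad_l(3/4)^l\ \in\ 4^{-(s-1)}\bbZ ,
\]
which is possible because $3^s$ is odd. What is left of $y$ is an integer $d_0$ with $|d_0|\le2+9$. After writing $d_0,\dots,d_a$, the pacer has
\[
|z|\le4^{-a}w=3^{-a}w_{i,j}\le w_{i,j+1}.
\]
It can therefore stay silent until its next report and resume the rule there. Hence $z\to0$, and we have a solution.

Finally, suppose that $\sigma_j=\kw{accept}$, and let $N=j+4$. Stop every carrier after report $N$. In each pace coordinate the missing amount $z$ satisfies $|z|\le2^{1-T_N}$. Also $5z$ is a dyadic rational, as all the weights are. The released master supplies $z$ in finitely many edges. It declares no further event, completes its readings and stops.
\end{proof}

\begin{lemma}\label{lem:sound}
If there is a solution for $n$, then $\cM$ does not reject $n$.
\end{lemma}
\begin{proof}
Fix a solution. Let $N$ be the event at which the master is first released, or $\infty$ if it never is. We prove the following by induction on $J$, for $J+4\le N$: events $0,\dots,J+4$ occur, and $w_{i,J}=v_{i,J}$ for all $i$. So assume that $w_{i,j}=v_{i,j}$ for all $i$ and all $j<J$. Write $y_{i,j}=2^{T_j}w_{i,j}$.

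\smallskip\noindent\emph{Step 1: reports match events.}
Let $J\le j\le J+4$. In the coordinate $(i,j\bmod5)$ all earlier terms cancel, so
\begin{equation}\label{eq:tail}
\sum_{l\ge0}w_{i,j+5l}=\sum_{l\ge0}v_{i,j+5l}.
\end{equation}
Hence carrier $i$ makes report $j$ if and only if event $j$ occurs. In that case the left side lies in $[w_{i,j},\frac{32}{31}w_{i,j}]$ and the right side in $[2^{-T_j},\frac{64}{31}2^{-T_j}]$, so $\frac12\le y_{i,j}\le3$. Both conclusions also hold for $j<J$, by the induction hypothesis.

\smallskip\noindent\emph{Step 2: events keep coming.}
Event $0$ occurs, by the input coordinates. Suppose that event $j\le J+3$ occurs. Let $i$ be the pacer of the new bank, and let its report $j$ be its edge number $s$. Its contribution to its pace coordinate, up to and including that edge, lies in $12^{-s}\bbZ$. Since $w_{i,j}\le(3/4)^s$ and $(3/4)^9<\frac1{12}$, the amount $z$ still missing from $\frac15$ satisfies
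\[
|z|\ \ge\ 12^{-s}/5\ \ge\ w_{i,j}^9/5\ \ge\ 2^{-9T_j-9}/5 .
\]
This amount can be supplied only by the pacer, from report $j+1$ on, and by the master, from event $N\ge j+1$ on. In either case event $j+1$ occurs, and
\[
|z|\ \le\ 44\,w_{i,j+1}+4\cdot2^{-T_{j+1}}\ \le\ 136\cdot2^{-T_{j+1}} .
\]
So $T_{j+1}\le9T_j+19\le10T_j$. Thus all events $j\le J+4$ occur, with $T_j\le10^jT_0$. In particular, the events $j\le J+2$ pass their tests.

\smallskip\noindent\emph{Step 3: readings are nearly correct.}
On either side of~\eqref{eq:tail}, the terms with $l\ge1$ are nonnegative and have indices at least $J+5$. By Step~1 their sum is less than $2^{1-T_{J+4}}\le2^{-T_{J+3}}$. For all $j\le J+2$ we obtain
\begin{equation}\label{eq:error}
|w_{i,j}-v_{i,j}|<2^{-T_{J+3}},\qquad\text{and hence}\qquad|y_{i,j}-x_{i,j}|<\varepsilon_j .
\end{equation}

\smallskip\noindent\emph{Step 4: the errors are small.}
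By (T2), $\varepsilon_j\le\frac1{16}$ for $j\le J+2$. Let $1\le j\le J+2$, and let $i$ be a timer carrier that is old at event $j$. It was new at event $j-1$ and has since used only the discount $\frac12$. So $y_{i,j}/y_{i,j-1}$ is a power of $2$. Both numbers lie in $(\frac{15}{16},\frac{25}{16})$ by (T2) and~\eqref{eq:error}, so they are equal. Therefore $|x_{i,j}-x_{i,j-1}|<\varepsilon_{j-1}+\varepsilon_j$, and (T2) gives
\[
K\tau_j\ \le\ \tau'_j\ \le\ \tau_{j-1}+2^m(\varepsilon_{j-1}+\varepsilon_j)\ \le\ \tfrac98\tau_{j-1}+\tfrac18\tau_j .
\]
Thus $\tau_j\le10^{-\mu}\tau_{j-1}$. Together with Step~2 this yields, for $0\le j\le J+2$,
\[
\varepsilon_j\ \le\ \tau_j\ \le\ (6\cdot10^jT_0)^{-\mu}\ \le\ (6T_j)^{-\mu}.
\]

\smallskip\noindent\emph{Step 5: carriers return exactly.}
Let $i$ be home at an event $j\le J+2$, and write $y_{i,j}=2^u3^a$. If this report is edge number $s$, then $(3/4)^s\ge w_{i,j}\ge2^{-T_j-1}$, so $|a|\le s\le3T_j$. By (T1), \eqref{eq:error} and Step~4, $|y_{i,j}-1|<(6T_j)^{-\mu}$. Fact~\ref{fact:baker} forces $a=0$, and then $u=0$. Hence $w_{i,j}=2^{-T_j}$.

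\smallskip\noindent\emph{Step 6: reading $J$ is exact.}
Let $i$ be any carrier. The exponent of $3$ in its weight is zero at the start and, by Step~5, at the end of every back round up to round $J$. It does not decrease in the other rounds, so it is nonnegative in $w_{i,J}$. The exponent of $2$ never increases. One of the rounds $J,J+1,J+2$ is a back round, so by Step~5 the exponent of $2$ in $w_{i,J}$ is at least $-T_{J+2}$. Thus $w_{i,J}$ lies in $2^{-T_{J+2}}\bbZ$, and so does $v_{i,J}$. By~\eqref{eq:error} they are equal, which completes the induction.

\smallskip
At every event $j\le N-4$, then, the number read for a carrier is $\enc a$, where $a\in\bbN$ is the exponent of $3$ in its report. This exponent does not change during a rest round. By the input coordinates and (T3), the state $\sigma_j$ and the exponents of the new counter carriers form the configuration of $\cM$ after $j$ steps on input $n$. If $N=\infty$, this computation is infinite. Otherwise it reaches $\sigma_{N-4}=\kw{accept}$. In neither case does it reject.
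\end{proof}

\subsection{From Discounted Automata to Two Loops}\label{subsec:loops}

We now simulate arbitrary discounted automata $\cA_1,\dots,\cA_r$, with disjoint state sets, by one process.

First we make the discounts small. Let $\eta=1/(256r^2)$, and choose $\ell$ with $(3/4)^\ell\le\eta$. Replace the edges of each automaton by its paths of length at most $\ell$, including the empty ones, each labeled by its value. A path of length $\ell$ gets the product of its discounts, and a shorter path gets discount $0$. Add to the states a parity bit that is initially $0$ and is flipped by every edge. A \emph{complete run} is a run that ends with its first edge of discount $0$, or an infinite run without such an edge. Complete runs have the same values as the original runs, and finite runs correspond to finite runs.

Let $E_{i,b}$ be the set of edges of $\cA_i$ that leave a state of parity $b$. For an edge $e$ of $\cA_i$, put
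\[
\theta_i=\frac{i}{4r}\le\frac14,\qquad p_e=\frac{8\lambda_e}{\theta_i}\le\frac1{8r}.
\]

\paragraph{The process.}
Let $\kw{coin}(p)$ be a nature block with two tasks of duration $1$. We call its outcome of probability $p$ \emph{heads}; $\kw{coin}(0)$ is omitted. Gateways with several branches stand for cascades of binary ones. Define
\begin{align*}
\kw{alt}_e&=\kw{coin}(\theta_i)\,;\ \kw{coin}(p_e)\,;\ \kw{wait}\,;\ (\kw{pass}_e\oplus\kw{mark}_e)&&\text{for $e$ in $\cA_i$},\\
\kw{body}_b&=\kw{coin}(\tfrac14)\,;\ \Bigl(\kw{idle}_b\oplus\bigoplus\nolimits_{i,\ e\in E_{i,b}}\kw{alt}_e\Bigr)&&\text{for $b=0,1$},\\
L_b&=\kw{loop}_{1/2}(\kw{body}_b)\ \oplus_{1/2}\ \kw{wait}&&\text{for $b=0,1$},\\
\cU&=(\kw{wait}\,;L_0)\ \parallel\ (\kw{start}\,;L_1).
\end{align*}
In the block $\kw{start}$, nature draws an index $i\in\{1,\dots,r\}$ uniformly, and then $\kw{wait}\,;(\kw{pass}_i\oplus\kw{mark}_i)$ is executed. Every occurrence of $\kw{wait}$, $\kw{idle}$, $\kw{pass}$ and $\kw{mark}$ is a separate task.

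\emph{Stage} $s\ge0$ is iteration $\lfloor s/2\rfloor$ of the loop in $L_{s\bmod2}$, counting from $0$. Its \emph{opening} consists of four parts:
its \emph{admission}, that is, the fair nature gateway that enters or repeats the loop; the coin of bias $\frac14$; the selection of $\kw{idle}$ or of an edge $e$; and the coins of $\kw{alt}_e$. If an edge was selected, the choice between $\kw{pass}_e$ and $\kw{mark}_e$ is the \emph{closing} of the stage. The choice in $\kw{start}$ counts as the closing of stage $-1$.

Take a large integer $D$. Set the durations of the tasks $\kw{wait}$, $\kw{idle}$, $\kw{pass}$ and $\kw{mark}$ so that, on every execution,
\begin{itemize}
\item the index $i$ is drawn before time $D$;
\item the opening of stage $s$, if reached, begins at time $(2s+1)D$ and ends before time $(2s+2)D$;
\item the closing of stage $s$, if reached, occurs at time $(2s+4)D$.
\end{itemize}
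This is possible because every alternative has its own tasks. The essential consequence is that \emph{stage $s-1$ closes after stage $s$ opens and before stage $s+1$ opens}.

\paragraph{The equations.}
Fix a strategy. Let $X_e$ be the expected number of executions of $\kw{alt}_e$, and let $X(E)=\sum_{e\in E}X_e$. Let $Y_{i,b}$ be the expected number of executions of the tasks $\kw{mark}_e$ with $e\in E_{i,b}$, together with $\kw{mark}_i$ if $b=1$. We impose, for all states $q$ and all $i,b$,
\begin{align}
\sum_{e\text{ leaves }q}X_e&=\frac{[q\text{ is initial}]}{8r}+\sum_{e\text{ enters }q}\lambda_eX_e,\label{eq:flow}\\
Y_{i,1-b}&=\theta_i\,X(E_{i,b}).\label{eq:mark}
\end{align}
The flow equations~\eqref{eq:flow} would be satisfied by any blend of runs. Equations~\eqref{eq:mark} rule blends out.

\begin{lemma}\label{lem:loops}
A vector $(X_e)$ arises from a strategy satisfying \eqref{eq:flow} and \eqref{eq:mark} if and only if there are complete runs of $\cA_1,\dots,\cA_r$ such that $8rX_e$ is the total weight of the occurrences of $e$ in them, for every $e$. If these runs are finite, the strategy can be chosen finite.
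\end{lemma}
\begin{proof}
Under a fixed strategy, a history is determined by its nature outcomes, and we identify it with the corresponding event. Let $H^i_{-1}$ be the history in which index $i$ is drawn. Let $H^i_0$ extend it by the admission of stage $0$ and by heads on the coin of bias $\frac14$, so that $p(H^i_0)=1/(8r)$. Suppose that on $H^i_{s-1}$, where $s\geq1$, the strategy selects an edge $e$ of $\cA_i$ with $\lambda_e>0$. Then let $H^i_s$ extend $H^i_{s-1}$ by heads on both coins of $\kw{alt}_e$, the admission of stage $s$, and heads on its coin of bias $\frac14$. We have
\[
p(H^i_s)=p(H^i_{s-1})\cdot\theta_ip_e/8=\lambda_e\,p(H^i_{s-1}).
\]
Every coin has bias at most $\frac14$, and a refused admission is four times as likely as an admission followed by heads. So, for $s\ge0$:
\begin{itemize}
\item[$(*)$] Up to the selection in stage $s$, every extension of $H^i_{s-1}$ other than $H^i_s$ has probability at least $3p(H^i_s)$.
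\end{itemize}

\smallskip\noindent\emph{From runs to a strategy.}
Let $e_0e_1\cdots$ be the run of $\cA_i$. For each of its edges $e_s$, select $e_s$ on $H^i_s$. At the closing of stage $s-1$, mark if $H^i_s$ has occurred and the first coin of $\kw{alt}_{e_s}$ shows heads. Take the default everywhere else. The probability of $H^i_s$ is the weight of $e_s$ divided by $8r$. This gives the required $X_e$, and with it~\eqref{eq:flow}. The mark has probability $\theta_i\,p(H^i_s)$ and lies in the other branch, which gives~\eqref{eq:mark}. Finite runs yield a finite strategy.

\smallskip\noindent\emph{From a strategy to runs.}
We grow a path in each $\cA_i$, starting from the empty one. Let $s_i$ be its length and $q_i$ its last state, and let $u_i$ be the product of its discounts divided by $8r$. We maintain the following invariant for all $s<s_i$: the strategy selects edge number $s$ of the path on $H^i_s$, and the probability that $H^i_{s-1}$ occurs and stage $s-1$ closes with a mark is exactly $\theta_i\,p(H^i_s)$.

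Let $X'$ and $Y'$ count all selections and marks other than those listed in the invariant. They are finite and nonnegative, and they satisfy~\eqref{eq:mark}. They also satisfy~\eqref{eq:flow} once its source term in $\cA_i$ is replaced by $u_i$ at $q_i$. Let $b$ be the parity of $q_i$. Summing these flow equations over the states of each parity gives
\[
u_i\le X'(E_{i,b})\le u_i+\eta X'(E_{i,1-b}),\qquad X'(E_{i,1-b})\le\eta X'(E_{i,b}),
\]
and therefore
\begin{equation}\label{eq:budget}
X'(E_{i,b})\le2u_i,\qquad X'(E_{i,1-b})\le2\eta u_i .
\end{equation}

If some $u_i$ is positive, choose $i$ for which $u=u_i$ is largest. Let $s=s_i$, $b=s\bmod2$ and $V=X'(E_{i,1-b})$. Let $Z$ be the probability that $H^i_{s-1}$ occurs and stage $s-1$ closes with a mark. Every other mark counted in $Y'_{i,1-b}$ follows a selection counted in $V$, so $Z\le Y'_{i,1-b}\le Z+V$. By~\eqref{eq:mark} we also have $\theta_iu\le Y'_{i,1-b}\le\theta_iu+V$. Hence
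\begin{equation}\label{eq:Z}
|Z-\theta_iu|\ \le\ V\ \le\ 2\eta u .
\end{equation}
In particular $0<Z<u$.

By~\eqref{eq:budget} and the choice of $i$, we have $X'_e\le2u$ for every edge $e$ of every automaton. So by $(*)$, no extension of $H^i_{s-1}$ other than $H^i_s$ selects an edge in stage $s$. These extensions then meet no further nature gateway before stage $s-1$ closes. Each is marked entirely or not at all, and since $Z<u$, none is marked. Thus all of $Z$ comes from $H^i_s$, which has probability $u$. If $H^i_s$ selected $\kw{idle}$, then $Z$ would be $0$ or $u$. So it selects an edge $e\in E_{i',b}$, for some $i'$.

The only nature outcomes between this selection and the closing are the coins of $\kw{alt}_e$. Conditioning on the second coin, we get
\[
Z/u=(1-p_e)\,\alpha+p_e\,\alpha'\qquad\text{for some }\alpha,\alpha'\in\{0,\ \theta_{i'},\ 1-\theta_{i'},\ 1\}.
\]
By~\eqref{eq:Z}, $|\alpha-\theta_i|\le p_e+2\eta<1/(4r)$. This forces $\alpha=\theta_i$ and $i'=i$. If $e$ left a state other than $q_i$, the flow equation of that state would give $u\le X'_e\le\eta V$, which is false. So $e$ extends the path of $\cA_i$.

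Remove this selection from $X'$. The source of the flow equations becomes $\lambda_eu$, at a state of parity $1-b$, while $V$ is unchanged. Inequalities~\eqref{eq:budget} depend only on the flow equations, so they now give $V\le2\lambda_eu=\theta_ip_eu/4$. By~\eqref{eq:Z},
\[
p_e\,|\alpha'-\theta_i|=|Z/u-\theta_i|\le p_e\theta_i/4 .
\]
Since $|\alpha'-\theta_i|$ is either $0$ or at least $\theta_i$, we conclude that $Z=\theta_iu$. The invariant therefore holds for the extended path.

Each extension multiplies the largest $u_i$ by at most $\eta$. So every $u_i$ becomes $0$ or tends to $0$, and the paths grow into complete runs. By~\eqref{eq:budget}, $X'$ tends to $0$. Hence the selections along these runs account for all of $X$.
\end{proof}

\subsection{From Equations to Bounds}\label{subsec:bounds}

Build $\cU$ from the automata of Section~\ref{subsec:automata}, and add to \eqref{eq:flow} and \eqref{eq:mark} the equation
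\begin{equation}\label{eq:value}
8r\sum_eX_e\,c_e=t_n .
\end{equation}
By Lemma~\ref{lem:loops}, some strategy satisfies all three if and only if there is a solution for $n$. A solution with finite runs gives a finite strategy.

Call the tasks $\kw{idle}$, $\kw{pass}$ and $\kw{mark}$ \emph{terminal}, and let $N_a$ be the expected number of executions of a terminal task $a$. Since $X_e=N_{\kw{pass}_e}+N_{\kw{mark}_e}$, our equations take the form
\[
\sum_aN_a\,g_a=\beta_n .
\]
After scaling, the $g_a$ are integer vectors that do not depend on $n$, and the $\beta_n$ are computable rational vectors with uniformly bounded entries. Exactly one terminal task is executed in $\kw{start}$ and in each iteration. Each $L_b$ has $\frac12\cdot2=1$ iteration in expectation. So $\sum_aN_a=3$ under every strategy.

Let $\mathbf c$ be an integer vector so large that $\mathbf c\pm g_a$ and $3\mathbf c\pm\beta_n$ are always nonnegative. Give each terminal task $a$ the impact $(\mathbf c+g_a,\ \mathbf c-g_a)$, and give all other tasks impact zero. Put
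\[
\EI_n=(3\mathbf c+\beta_n,\ 3\mathbf c-\beta_n).
\]
A strategy is winning for $\EI_n$ exactly when $\sum_aN_ag_a=\beta_n$. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, $\EI_n$ has a winning strategy if and only if $\cM$ does not reject $n$. If $\cM$ accepts $n$, it has a finite one. With Lemma~\ref{lem:upper} and the choice of $\cM$, this proves our main result.

\begin{theorem}\label{thm:main}
There are a number $k$ and a block-structured process $\cU$ with $k$ impacts and exactly two loops, concurrent, noisy and repeating with probability $1/2$, such that:
\begin{enumerate}
\item the set of bounds $\EI\in\bbQ_{\ge0}^k$ for which $\cU$ has a winning strategy is $\Pi^0_1$-complete;
\item no decidable set contains all the bounds that have a finite winning strategy and none of the bounds that have no winning strategy.
\end{enumerate}
Hence Problem~\ref{prob:main} is undecidable for $\cU$, and it remains so when restricted to any class of deterministic strategies that contains the finite ones, such as the finite-memory strategies.
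\end{theorem}

\begin{corollary}\label{cor:depth}
There is no computable function $f$ such that, whenever $\cU$ has a finite winning strategy for $\EI$, it has one that takes only defaults after the first $f(\EI)$ iterations of each loop.
\end{corollary}
\begin{proof}
There are finitely many such strategies, and the expected impact of each is a rational vector that can be computed. So $f$ would let us decide whether a finite winning strategy exists.
\end{proof}

\section{Processes without Concurrent Loops}\label{sec:dec}

The proof of Lemma~\ref{lem:loops} relies on an unending chain of overlapping iterations. We now show that, without such overlaps, noise always has the effect seen in Section~\ref{subsec:example} after a computable number of iterations.

Call a subset of $\bbR^k$ \emph{polyhedral} if it is a nonempty finite union of polytopes with rational vertices. These sets are effectively closed under finite unions, Minkowski sums and rational scaling.

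A \emph{configuration} $\kappa$ of a block specifies which tasks and gateways are active and how long they have been running. For a bounded nonempty set $X\subseteq\bbR^k$, let $F_\kappa(X)$ be the set of all vectors
\[
\sum_c p(c)\,\bigl(I(c)+x_c\bigr).
\]
Here $c$ ranges over the complete executions from $\kappa$ under some strategy, and the points $x_c\in X$ are arbitrary. The set $X$ stands for what can be attained after the block ends. We write $F_B$ when $\kappa$ is the initial configuration of $B$. The expected impacts attainable in a process $B$ form the set $F_B(\{0\})$.

\begin{lemma}\label{lem:convex}
Let $L=\kw{loop}_\lambda(B)$ be noisy, and let $\rho<1$ be the largest probability of a nature outcome in $B$. Suppose that $R=F_B((1-\lambda)X)$ is polyhedral. Put
\[
C=\tfrac1{1-\lambda}\operatorname{conv}R,\qquad G(Z)=F_B\bigl(\lambda Z+(1-\lambda)X\bigr).
\]
If $\rho^N\le\lambda/(k+1)$, then $F_L(X)=G^N(C)$.
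\end{lemma}
\begin{proof}
A \emph{plan} for one iteration consists of a strategy for $B$ and a point of $X$ for each execution after which the loop may exit. The values of plans form the set $R$. The points of $F_L(X)$ are the sums $\sum_hp(h)z_h$, where $h$ ranges over the histories at which an iteration begins and $z_h$ is the value of the plan adopted at $h$. Whatever the plans, the histories that begin iteration $n\ge0$ have total probability $\lambda^n$. Each has probability at most $(\lambda\rho)^n$, because $L$ is noisy. It follows that $F_L(X)\subseteq C$, and so $F_L(X)=G^N(F_L(X))\subseteq G^N(C)$.

Conversely, a point of $G^N(C)$ has the form $y_0+y$, where $y_0$ is the contribution of some plans for the first $N$ iterations and $y\in\lambda^NC$. Keep these plans. By Carath\'eodory's theorem, $y=\sum_{i=0}^k\beta_iz_i$ for some $z_i\in R$ and $\beta_i\ge0$ with $\sum_i\beta_i=\lambda^N/(1-\lambda)$. We treat the $\beta_i$ as budgets.

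For $n=N,N+1,\dots$, enumerate the countably many histories $h$ that begin iteration $n$. For each one, pick an index $i$ whose remaining budget is at least $p(h)$, adopt a plan of value $z_i$, and subtract $p(h)$ from that budget. Such an index always exists. Indeed, throughout iteration $n$ the remaining budgets add up to at least $\lambda^{n+1}/(1-\lambda)$, so the largest is at least
\[
\lambda^{n+1}/(k+1)\ \ge\ (\lambda\rho)^n\ \ge\ p(h).
\]
The budgets stay nonnegative and their sum tends to $0$. So the iterations from $N$ on contribute exactly $y$.
\end{proof}

\begin{lemma}\label{lem:poly}
Suppose that all loops of a block are noisy and that no two are concurrent. For each of its configurations $\kappa$ and each polyhedral $X$, the set $F_\kappa(X)$ is polyhedral and can be computed.
\end{lemma}
\begin{proof}
We use induction on the block. A final configuration gives $X$, and a task translates $X$ by its impact. For $B\,;B'$ we obtain $F_\kappa(F_{B'}(X))$ if $\kappa$ lies in $B$, and the set $F_\kappa(X)$ of $B'$ otherwise. The initial configurations of $B\oplus B'$ and $B\oplus_pB'$ give
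\[
F_B(X)\cup F_{B'}(X)\qquad\text{and}\qquad pF_B(X)+(1-p)F_{B'}(X),
\]
and their other configurations belong to $B$ or to $B'$.

In $B\parallel B'$ one branch, say $B'$, has no loop, so it ends within a computable time $t$. There are finitely many strategies up to time $t$, each with finitely many histories $h$. After $h$, only a configuration $\kappa_h$ of $B$ remains. So $F_\kappa(X)$ is the union, over these strategies, of the finite Minkowski sums $\sum_hp(h)\bigl(I(h)+F_{\kappa_h}(X)\bigr)$.

For $L=\kw{loop}_\lambda(B)$, the induction hypothesis shows that the sets $R$, $C$ and $G^N(C)$ of Lemma~\ref{lem:convex} are polyhedral and computable. Hence so is $F_L(X)$. Any other nonfinal configuration of $L$ is a configuration $\kappa$ of $B$, and it gives $F_\kappa(\lambda F_L(X)+(1-\lambda)X)$.
\end{proof}

Linear programming decides whether a polytope contains a point below $\EI$. Taking $X=\{0\}$, we obtain the counterpart of Theorem~\ref{thm:main}.

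\begin{theorem}\label{thm:dec}
Consider block-structured processes in which all loops are noisy and no two loops are concurrent. The expected impact vectors of the deterministic strategies of such a process form a computable finite union of rational polytopes. In particular, Problem~\ref{prob:main} is decidable for these processes.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Exact synthesis for expected impacts does not extend from acyclic \CPI\ to processes with loops. It fails for well-nested diagrams with two loops governed by nature, whether the controller may use unbounded memory, finite memory or only a finite unraveling. A tool must therefore approximate, restrict the processes, or change the class of strategies, for example by bounding their memory or by letting them randomize. Theorem~\ref{thm:dec} gives a syntactic restriction that suffices, and Theorem~\ref{thm:main} shows that its condition on concurrency cannot be dropped.

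Two questions remain open. The first is how many impacts are needed for undecidability. Our $k$ is large, since it depends on the exponent in Fact~\ref{fact:baker}, while a single impact gives an ordinary MDP optimization problem. The second concerns loops that are neither noisy nor concurrent. By Section~\ref{subsec:example}, an algorithm for them would also solve the target discounted-sum problem.

\begin{thebibliography}{99}
\small
\bibitem{AFS} S.~Akiyama, C.~Frougny, J.~Sakarovitch. Powers of rationals modulo 1 and rational base number systems. \emph{Israel J. Math.} 168, 2008.

\bibitem{BW} A.~Baker, G.~W\"ustholz. Logarithmic forms and group varieties. \emph{J. reine angew. Math.} 442, 1993.

\bibitem{BGRRV} N.~Bertrand, P.~Ghorpade, S.~Rajasekaran, S.~Rubin, M.~Y. Vardi. The stochastic target discounted-sum problem. arXiv:2609.03670, 2026.

\bibitem{BH} U.~Boker, G.~Hefetz. On the comparison of discounted-sum automata with multiple discount factors. \emph{FoSSaCS}, 2023.

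\bibitem{BHO} U.~Boker, T.~A. Henzinger, J.~Otop. The target discounted-sum problem. \emph{LICS}, 2015.

\bibitem{BHMV} V.~Bruy\`ere, G.~Hansel, C.~Michaux, R.~Villemaire. Logic and $p$-recognizable sets of integers. \emph{Bull. Belg. Math. Soc.} 1, 1994.

\bibitem{CFW} K.~Chatterjee, V.~Forejt, D.~Wojtczak. Multi-objective discounted reward verification in graphs and MDPs. \emph{LPAR}, 2013.

\bibitem{CMH} K.~Chatterjee, R.~Majumdar, T.~A. Henzinger. Markov decision processes with multiple objectives. \emph{STACS}, 2006.

\bibitem{CFKSW} T.~Chen, V.~Forejt, M.~Kwiatkowska, A.~Simaitis, C.~Wiltsche. On stochastic games with multiple objectives. \emph{MFCS}, 2013.

\bibitem{CSSZ} E.~Chini, P.~Sala, A.~Simonetti, O.~Zare. Reactive synthesis for expected impacts. \emph{GandALF}, 2024. arXiv:2410.22760.

\bibitem{DKQR} F.~Delgrange, J.-P. Katoen, T.~Quatmann, M.~Randour. Simple strategies in multi-objective MDPs. \emph{TACAS}, 2020. arXiv:1910.11024.

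\bibitem{EKVY} K.~Etessami, M.~Kwiatkowska, M.~Y. Vardi, M.~Yannakakis. Multi-objective model checking of Markov decision processes. \emph{Log. Methods Comput. Sci.} 4(4), 2008.

\bibitem{FP} E.~A. Feinberg, A.~B. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. arXiv:1806.06170, 2018.

\bibitem{FW} D.-J. Feng, Y.-F. Wu. On arithmetic sums of fractal sets in $\bbR^d$. arXiv:2006.12058, 2020.

\bibitem{HS} P.~Hieronymi, C.~Schulz. A strong version of Cobham's theorem. \emph{STOC}, 2022.

\bibitem{Minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{NP} K.~Nikodem, Zs.~P\'ales. Minkowski sums of Cantor-type sets. \emph{Colloq. Math.} 119, 2010.

\bibitem{Rogers} H.~Rogers, Jr. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.
\end{thebibliography}

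\end{document}
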